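# A Complexity Study Of Inequality Literals In Structural Most Specific Generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine the cost of the inequality literals in Helft's most specific generalization (MSG). If objects have only attributes, the existence of a consistent clause is in NP both for Plotkin's clauses, which contain no inequalities, and for Haussler's, which contain all of them. We show that for Helft's clauses it is coNEXPTIME-complete, already with three objects per positive example and one negative example of six objects. More generally, let the positive examples have at least $d\ge3$ objects and the negative ones at most $d+s$. Depending on $s$ and the arity of the descriptors, the problem is polynomial, PSPACE-complete or coNEXPTIME-complete. We classify all cases but one, which we prove PSPACE-hard. The polynomial cases admit short consistent clauses, and all others force exponentially long ones. We also show that bounding the number of descriptors per object, as Kietz suggested, does not help in this language.

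Keywords: Inductive Logic Programming, Most Specific Generalization, Conjunctive Queries with Inequalities.

## 1 Introduction

A learner that generalizes from scenes of several objects must decide whether two variables may denote the same object. Plotkin [13] always allows this, Haussler [8] never does, and Helft [9] lets the hypothesis forbid it for selected pairs. Kietz [10] placed the three approaches in one framework. For scenes of two objects without relations, he showed that Helft's MSG is just the conjunction of Haussler's MSGs. This suggests that inequalities are harmless bookkeeping. We ask whether they remain harmless when a scene has three or more objects.

Later work treats the consistency problem under the name of fitting conjunctive queries. Willard [15] proved it coNEXPTIME-complete. Ten Cate and Dalmau [4] obtained this bound for examples of bounded size with many binary relations, and for examples of unbounded size with one. Shortest fitting queries can be exponentially long [5], and there are corresponding results under bag semantics [1]. These lower bounds store the hard instance in relations between the objects.

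We show that no such relations are needed: the knowledge that different objects are different already gives the full complexity. We then identify what governs this complexity. It is the number of objects by which a negative example exceeds the smallest positive one.

## 2 A Framework for Learning from Scenes

A *scene* is a finite nonempty set of objects with ground facts about them. Arguments of a fact may repeat. The predicates are called *descriptors*, and one-place descriptors are called *attributes*. As in the examples of [10], a hypothesis is a clause

$$+(E)\leftarrow p(E,X_1),\dots,p(E,X_k),\ \text{descriptor literals},\ \text{some inequalities } X_i\ne X_j,$$

where $p$ links a scene to its objects. We suppress the head and the links, and we treat $\ne$ as symmetric.

A *match* of a clause into a clause or scene is a map on its variables that preserves all literals. In a scene, $\ne$ holds between any two different objects. A clause *covers* a scene if it has a match into it. Table 1 states the learning problem.

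> **Fixed:** integers $d\ge3$, $s\ge0$ and $r\ge1$.
>
> **Given:**
> - a set of descriptors of arity at most $r$,
> - positive scenes $E^+=\{e_1,\dots,e_n\}$, $n\ge1$, each with at least $d$ objects,
> - negative scenes $E^-$, each with at most $d+s$ objects.
>
> **Decide** whether some clause is *consistent*, i.e. covers all of $E^+$ and none of $E^-$.

Table 1: The Consistency Problem for Helft's Clauses.

Let $A_i$ be the set of objects of $e_i$. Call the elements of $A_1\times\dots\times A_n$ *points*, and call two points *adjacent* if they differ in every coordinate. Helft's MSG is the following clause $\Pi$. Its variables are the points, it contains a descriptor literal whenever that literal holds in every coordinate, and it contains an inequality for each adjacent pair. We write $\Pi[W]$ for the part of $\Pi$ on a set $W$ of points.

A clause covers all of $E^+$ if and only if it has a match into $\Pi$. So a consistent clause exists if and only if $\Pi$ covers no negative example. This puts the problem in coNEXPTIME, even without bounds on the scenes.

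For $r=1$ the two other approaches lead to problems in NP. In Plotkin's, we guess for each negative example a point that fits none of its objects. In Haussler's, we guess a clause with at most $|A_1|$ variables and test it by bipartite matching. Helft's problem is also in NP when $r=1$ and all positive examples have two objects, as $\Pi$ then falls apart into pairs of points. Table 2 shows what happens from three objects on.

| | $s=0$ | $s=1$ | $s=2$ | $s\ge3$ |
|---|---|---|---|---|
| $r=1$ | P | P | PSPACE (†) | coNEXPTIME |
| $r=2$ | P | PSPACE | coNEXPTIME | coNEXPTIME |
| $r\ge3$ | P | coNEXPTIME | coNEXPTIME | coNEXPTIME |

Table 2: Complexity of the Consistency Problem. Entries other than P denote completeness. (†) For $d=3$ we prove hardness, but not membership in PSPACE.

Let us first see what a match of $\Pi$ into a small scene looks like.

### 2.1 Matching the MSG into a small scene

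A *colouring* gives adjacent points different colours. Every match of $\Pi$ into a scene is a colouring, with the objects as colours. A *layer* in direction $i$ is a set $\{x\mid x_i=v\}$. A *line* in direction $i$ is obtained by fixing all other coordinates. A colour is *private* to a layer if it occurs there and nowhere else. Coordinate $i$ *leads* if every layer in direction $i$ has a private colour.

For $d$ colours the following lemma goes back to Greenwell and Lovász [7]. That one coordinate still dominates with up to $2d-2$ colours was discovered by Brakensiek and Guruswami [3] in their work on approximate graph colouring. We prove the form we need.

**Lemma 1:** If $|A_j|\ge d\ge3$ for all $j$, then every colouring $f$ with at most $2d-2$ colours has a leading coordinate.

**Proof:** We use two observations.

(I) If $i$ leads, each layer in direction $i$ has at most $d-1$ colours, since the other layers have at least $d-1$ private ones.

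(II) If $n=2$, each colour class lies within a row or a column. Hence at most $2d-2$ rows and columns altogether contain a repeated colour.

The case $n=1$ is trivial. If $n=2$ and both a row and a column lacked a private colour, the colour of their common point would contradict (II).

Let $n\ge3$, and call a line *rich* if it has at least $d$ colours.

*Show: directions 1 and 2 do not both have a rich line.* Otherwise, shrink every $A_j$ to $d$ elements so that both lines remain and stay rich. Write points as $(u,w,z)$ with $z\in[d]^{n-2}$. For $k=1,2$, let $R_k$ be the set of all $z$ whose plane contains a rich line in direction $k$.

(a) If $z_1,\dots,z_d$ are pairwise adjacent and one of them lies in $R_k$, then two do. Say the line $(\cdot,w_1,z_1)$ is rich. Choose distinct $w_1,\dots,w_d$. The lines $(\cdot,w_j,z_j)$ are the rows of a grid with the adjacency of $[d]^2$. By (I) the rows do not lead, so the columns do, and all $d$ columns repeat a colour. By (II) at most $d-2$ rows do so, and two rows are rich.

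(b) No $z\in R_1$ is adjacent to a $z'\in R_2$. Otherwise there are injective maps $\alpha(u)=f(u,w_0,z)$ and $\beta(w)=f(u_0,w,z')$. The colours $\alpha(u)$ for $u\ne u_0$ and $\beta(w)$ for $w\ne w_0$ are all different, so there are no further colours. Hence $\alpha(u_0)=\beta(w_1)$ and $\beta(w_0)=\alpha(u_1)$ for some $w_1\ne w_0$ and $u_1\ne u_0$. Take $z''$ adjacent to both $z$ and $z'$. Then $(u_1,w_1,z'')$ has neighbours of every colour, which is impossible.

Now take $z\in R_1$ and $z'\in R_2$. Let $[a,b]$ denote the tuple with value $a$ where $z$ and $z'$ agree and value $b$ elsewhere. After renaming values, $z=[1,1]$ and $z'=[1,2]$. By (a) and (b), the sequence $[1,1],[2,2],\dots,[d,d]$ gives $[2,2]\in R_1$. Likewise $[1,2],[3,1],[2,3],[4,4],\dots,[d,d]$ gives $[3,1]\in R_2$. These two tuples are adjacent, contradicting (b).

*Show: some coordinate leads.* We may assume that direction 1 has no rich line. For $z\in A_2\times\dots\times A_n$, let $g(z)$ be a colour repeated on the line $(\cdot,z)$. This colour occurs on no line $(\cdot,z')$ with $z'$ adjacent to $z$. So $g$ is a colouring, and by induction some $i$ leads for $g$.

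By (I), $g$ has at most $d-1$ colours on the layer $z_i=v$. Suppose $f$ uses each of them at some point with $x_i\ne v$. Choose $z$ with $z_i=v$ that differs from these at most $d-1$ points in all coordinates $2,\dots,n$. Then $g(z)$ can be none of those colours, a contradiction. So $i$ leads for $f$. q.e.d.

### 2.2 The polynomial and the PSPACE cases

Let $N$ be a negative example and suppose $d+s\le2d-2$. For an injection $\alpha:A_i\to N$ put $T_\alpha=N\setminus\alpha(A_i)$, so that $|T_\alpha|\le s$. A match $f$ *follows* $(i,\alpha)$ if $f(x)\in\{\alpha(x_i)\}\cup T_\alpha$ for all $x$. By Lemma 1, every match of $\Pi$ into $N$ follows one of these $O(n)$ pairs.

If $r=1$, let $U_\alpha$ be the set of points $x$ having an attribute that $\alpha(x_i)$ lacks. Then $\Pi$ has a match following $(i,\alpha)$ if and only if $\Pi[U_\alpha]$ has a match into $T_\alpha$, because every other point can be sent to $\alpha(x_i)$.

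**Theorem 2:** If $s=0$ or $r=s=1$, consistency is decidable in polynomial time. If a consistent clause exists, one with $O(|E^+|\cdot|E^-|)$ variables can be computed in polynomial time.

**Proof:** For each pair $(i,\alpha)$ we decide whether a match follows it. If none does, we find a *witness*: a set $W$ of at most $\max(2,r)$ points such that $\Pi[W]$ has no such match.

If $T_\alpha$ is empty, the only candidate is $x\mapsto\alpha(x_i)$. It fails exactly if $\alpha$ does not preserve some fact of $e_i$ whose descriptor occurs in all positive examples. Extending this fact to a literal of $\Pi$ gives the witness.

If $r=1$ and $T_\alpha=\{t\}$, failure means that $U_\alpha$ contains two adjacent points, or a point with an attribute that $t$ lacks. Try all choices of the two attributes involved and of the $i$-th coordinates. The remaining coordinates can then be chosen independently of each other. This proves the first claim.

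Now suppose $\Pi$ does not cover $N$. Name $d$ objects of each positive example $1,\dots,d$. For $0\le j\le n$, let $\Delta_j$ consist of the points of $[d]^n$ that are constant on the coordinates $\le j$ and constant on those $>j$. Let $Z_i$ consist of

- $\Delta_{i-1}$ and $\Delta_i$,
- a witness for each pair $(i,\alpha)$,
- $\min(|A_i|,|N|+1)$ points with different $i$-th coordinates.

Put two coordinates in one class if the same pairs of points of $Z_i$ agree in them. Because of $\Delta_{i-1}$ and $\Delta_i$, the set $\{i\}$ is a class, and every other class lies wholly left or right of $i$. Let $P_i\supseteq Z_i$ be the set of points that coincide on each class with some point of $Z_i$. The size of $P_i$ is bounded in terms of $d,s,r$. Moreover, $P_i$ has the adjacency of a product with one factor of size at least $d$ per class.

Suppose $f$ matches $\Pi[P_1\cup\dots\cup P_n]$ into $N$. By Lemma 1 we can choose a leading class on each $P_i$. It is not $\{i\}$: if $|A_i|>|N|$ there are too few colours, and otherwise the witnesses exclude it. It cannot lie to the left for $P_1$ or to the right for $P_n$. So for some $j<n$ it lies to the right for $P_j$ and to the left for $P_{j+1}$.

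Both sets contain the grid $\Delta_j$. By (I), one of the two leading classes makes all its rows repeat a colour, and the other makes all its columns do so. This contradicts (II).

Thus a part of $\Pi$ with $O(n)$ variables excludes $N$. The conjunction of such parts for all $N\in E^-$ is consistent. q.e.d.

**Theorem 3:** Consistency is in PSPACE if $r=2$ and $s=1$, and also if $r=1$, $s=2$ and $d\ge4$.

**Proof:** In both cases $d+s\le2d-2$, so we can try all $N$ and all pairs $(i,\alpha)$. In the first case every point has at most two possible images. In the second, only $U_\alpha$ has to be matched, again with at most two images per point. Every literal involves at most two points. So the existence of a match is a 2-SAT instance of exponential size whose clauses can be recognized in polynomial time. It is decided by reachability in the implication graph, which takes polynomial space. q.e.d.

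### 2.3 Lower bounds with relations

All our lower bounds start from the same kind of problem. A *system* over a value set $T$ has function symbols $\varphi$, each with a set $D_\varphi\subseteq[m]$. The symbol stands for a function $\{0,1\}^m\to T$ that depends only on the bits in $D_\varphi$. It is *full* if $D_\varphi=[m]$.

A *constraint* consists of symbols $\varphi_1,\dots,\varphi_k$, a relation $R\subseteq T^k$ and a nonempty cube $Q=Q_1\times\dots\times Q_m\subseteq\{0,1\}^m$. It holds at a string $b$ if $b\notin Q$ or $(\varphi_1(b),\dots,\varphi_k(b))\in R$. A *solution* makes all constraints hold at all strings. An unsolvable system is *critical* if, for each $b$, the constraints can be satisfied at all strings other than $b$. We use three types of systems:

- *disjunctive*: $T=\{0,1\}$, and the constraints are disjunctions of at most three literals;
- *three-valued*: $T=\{0,1,2\}$, and the constraints are binary;
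- *equational*: $T=\{0,1\}$, and the constraints are $\varphi=\psi$, $\varphi=0$ or $\varphi=1$.

The next lemma is a variant of known results on dependency quantified Boolean formulas [6, 12].

**Lemma 4:** Solvability is NEXPTIME-hard for disjunctive and for three-valued systems, and PSPACE-hard for equational ones. For each $m$ there is a critical equational system of size polynomial in $m$. All this holds for systems with a full symbol in every constraint.

**Proof:** It is NEXPTIME-complete to decide whether Boolean functions with prescribed dependency sets can satisfy, at all $b$, a propositional formula in their values and the bits of $b$ [12]. Introduce a full symbol for each gate of the formula, write the usual clauses defining the gates, and assert the output. Remove the literals over bits from each clause by restricting $Q$ to the strings that falsify them. This gives a disjunctive system.

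For a three-valued system, repeat literals until every disjunction has three, numbered $0,1,2$. Replace the disjunction by a new full symbol $\psi$ and three constraints on the same cube. The $j$-th says that if $\psi=j$, the symbol of the $j$-th literal has the value that makes this literal true.

Next take a deterministic polynomial-space machine and an input. Write configurations as bit strings with a fixed field for state and head position. The machine is described by polynomially many rules "if the bits in $J$ read $\beta$, replace them by $\beta'$". At most one rule applies to any string, and none to a rejecting one.

Take one full symbol $\varphi$, and for each rule a symbol $\psi$ with $D_\psi=[m]\setminus J$. Require $\varphi=\psi$ on the two cubes given by $\beta$ and $\beta'$. Also require $\varphi=1$ at the initial string and $\varphi=0$ at all rejecting strings. The equations say that no step changes $\varphi$. Since successors are unique, the system is solvable exactly if the machine does not reject.

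Finally, use the rules of a binary counter that starts at $0$ and rejects at $2^m-1$. This system is unsolvable. Given $b$, let $\varphi$ be $1$ exactly below $b$, and give each $\psi$ the value of $\varphi$ before its step. The constraints then fail only at $b$. q.e.d.

We say that positive examples and one negative example $N$ *encode* a system if the following two conditions hold.

(E1) If $\Pi$ covers $N$, the system is solvable.

(E2) There are pairwise disjoint sets $S_b$ of points, one for each string $b$, with this property. If the constraints can be satisfied at all strings outside a set $M$, then $\Pi$ without the points of $\bigcup_{b\in M}S_b$ covers $N$.

In this situation a consistent clause exists exactly if the system is unsolvable. If the system is critical, a match of a consistent clause into $\Pi$ must meet every $S_b$, so the clause has at least $2^m$ variables.

With relations, we can spend one positive example on each bit, as in [4, 15].

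**Theorem 5:** A system from Lemma 4 with constraints of arity at most $r$ can be encoded in polynomial time with descriptors of arity at most $r$, with $d$ objects in each positive example and $d+|T|-1$ objects in $N$.

**Proof:** The positive examples have the objects $0,\dots,d-1$. Each constraint gets its own descriptor, which holds

- in the first example, only of $(0,\dots,0)$;
- in one example per symbol $\psi$, only of the tuple with $1$ in the places $j$ where $\varphi_j=\psi$ and $0$ elsewhere;
- in one example per bit $i$, for each $c\in Q_i$, of the tuple with $c$ in the places $j$ where $i\in D_{\varphi_j}$ and $0$ elsewhere.

In $\Pi$ it holds exactly of the tuples $(\langle\varphi_1,b\rangle,\dots,\langle\varphi_k,b\rangle)$ with $b\in Q$. Here $\langle\varphi,b\rangle$ is a point with first coordinate $0$ that records precisely $\varphi$ and the bits of $b$ in $D_\varphi$.

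Let $N$ consist of $T$ and $d-1$ further objects, with the descriptor holding on $R$. A match then yields a solution. Conversely, send $\langle\varphi,b\rangle$ to $\varphi(b)$, and the other points with first coordinate $0$ anywhere in $T$. Send the remaining points to the further objects according to their first coordinate. This respects all inequalities, and (E2) holds with $S_b=\{\langle\varphi,b\rangle\mid\varphi\text{ full}\}$. q.e.d.

### 2.4 Lower bounds without relations

Now the inequalities must do the work of the relations. A *diagram* consists of a loopless graph $H$, a set $T$ of colours, a list $L_u\subseteq T$ for each node $u$, and some *data scenes* whose attributes are the nodes of $H$. We say that $u$ *sits on* the objects that have attribute $u$.

The *expansion* of the diagram is a graph. Its vertices are the pairs $(u,x)$, where $x$ picks from each data scene an object on which $u$ sits. It joins $(u,x)$ and $(v,y)$ if $uv$ is an edge of $H$ and $x,y$ differ in every data scene. A *list colouring* gives each $(u,x)$ a colour from $L_u$ so that joined vertices differ.

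To make the inequalities respect $H$, we use the idea of embedding a graph in a product of complete graphs [11]. In a *control scene* every node sits on exactly one object, and neighbours sit on different objects. A nonempty family of control scenes is *separating* if any two nodes are apart in some member, and any two non-neighbours are together in some member.

**Lemma 6:** Take the data scenes and a separating family as the positive examples. Let $N$ consist of $T$, with $u$ sitting on $L_u$, and of $|A_1|$ objects without attributes. Then the points that have an attribute form a copy of the expansion. After deleting any set of them, $\Pi$ covers $N$ exactly if the rest of the expansion has a list colouring.

**Proof:** The control coordinates of a point with attribute $u$ are determined by $u$. So no point has two attributes, and two points with attributes differ in all control coordinates exactly if their nodes are neighbours. A match therefore restricts to a list colouring. A list colouring extends to a match by sending the points without attributes to the additional objects according to their first coordinate. q.e.d.

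**Theorem 7:** A three-valued or equational system can be encoded in polynomial time using only attributes, with $d$ objects in each positive example and $d+|T|$ objects in $N$.

**Proof:** Every symbol is a node with list $T$. For the constraints we add further nodes, called *connectors*.

For $\varphi=\psi$, join one connector with list $\{0,1\}$ to both symbols. For $\varphi=a$, join a connector with list $\{1-a\}$ to $\varphi$.

For a three-valued constraint on $\varphi,\psi$ we use forbidding paths (cf. [2]). For each pair $(a,a')\notin R$ choose $k\in\{3,5,7\}$ with $a+k\equiv a'\pmod 3$. Add a path $\varphi,w_1,\dots,w_k,\psi$, where $w_j$ has the list $\{a+j-1,a+j\}$ modulo 3. Colour $a$ at $\varphi$ forces colour $a'$ at $w_k$. If $\varphi$ has another colour, we can give $w_j$ the colour $a+j-1$ for $j<k$, which leaves both colours open for $w_k$. The case where $\psi$ does not have colour $a'$ is symmetric. So the path forbids exactly the pair $(a,a')$.

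The graph $H$ is bipartite. Call the side of the symbols even and the other side odd. For each bit $i$ take a data scene with objects $0,1,2$:

- A symbol $\varphi$ sits on $0$ and $1$ if $i\in D_\varphi$, and on $2$ otherwise.
- An even connector sits on each $c\in Q_i$, where $Q$ is the cube of its constraint.
- An odd connector sits on $1-c$ for each $c\in Q_i$.

The vertices of $\varphi$ are the assignments to $D_\varphi$. The vertices of a connector are the strings $b\in Q$, stored in complemented form on the odd side. Along an edge of $H$, two vertices are joined exactly if their assignments are compatible. So the expansion contains a separate copy of each gadget for every $b\in Q$, attached to the vertices that represent its symbols at $b$. Let $S_b$ be the set of connector vertices for $b$.

For every set $I$ consisting of one node or of two non-neighbours, take a control scene with $I$ on object $2$, the other even nodes on $0$ and the other odd nodes on $1$. This family is separating. Fill all scenes up to $d$ objects, using objects without attributes. Lemma 6 gives (E1) and (E2). q.e.d.

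**Corollary 8:** Table 2 is correct. In every case not marked P, including $(d,s,r)=(3,2,1)$, there are for each $m$ examples of size polynomial in $m$ that have a consistent clause, but none with fewer than $2^m$ variables. All lower bounds hold with exactly $d$ objects per positive example and a single negative example.

**Proof:** The upper bounds are Theorems 2 and 3 and the general coNEXPTIME bound. Theorem 7 gives hardness for $(r,s)=(1,2)$ and $(1,3)$. Theorem 5, applied to equational, three-valued and disjunctive systems, gives hardness for $(2,1)$, $(2,2)$ and $(3,1)$. Critical systems give the length bound for $(1,2)$ and $(2,1)$. All lower bounds persist when $r$ or $s$ grows. q.e.d.

### 2.5 Bounding the number of descriptors

Kietz ends [10] by asking whether the MSG grows only polynomially if each variable carries a bounded number of descriptors. Without relations and inequalities it does: with at most $k$ attributes per object, the points have at most $2^k|A_1|$ different attribute sets. With inequalities it does not. From here on the number of objects is unbounded.

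Here is a simple example. Let $e_1$ have one red and two blue objects, and let $e_2$ have two red objects and one blue. Haussler's only MSG asks for three objects, among them a red and a blue one. It covers a scene with one red, one blue and one green object. Helft's MSG does not cover that scene, since by Lemma 1 a match would embed $e_1$ or $e_2$ in it. This example scales.

**Theorem 9:** For $d\ge3$ and $1\le j<d$, let $e_j$ have $j$ red and $d-j$ blue objects. Then Haussler's MSG is unique and has $d$ variables, whereas Helft's reduced MSG has $d^{\,d-1}$ variables.

**Proof:** A clause with all inequalities that covers every $e_j$ has at most $d$ variables. At most one is red, at most one is blue, and none is both. The clause attaining these bounds is the unique most specific one.

Let $h$ match $\Pi$ into itself. By Lemma 1, its $j$-th component has the form $x\mapsto\alpha(x_i)$ for a bijection $\alpha:A_i\to A_j$. Both attributes occur in every example, so $\alpha$ preserves them, which forces $i=j$. Hence $h$ permutes the points, and $\Pi$ is already reduced. q.e.d.

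One might hope that this is only a weakness of reduction under $\theta$-subsumption, and that some other consistent clause is always short. With three attributes per object that hope fails too.

**Theorem 10:** For scenes without relations in which every object has at most three attributes, consistency is coNEXPTIME-complete, and the length bound of Corollary 8 holds.

**Proof:** Equations can be written as disjunctions, so it suffices to encode disjunctive systems. The difficulty is that many nodes can no longer share the two objects that store a bit. Instead we store each bit in two scenes, in which neighbouring nodes share at most one object.

*Normal form.* Transform the system in three steps.

1. Split each $\ell_1\vee\ell_2\vee\ell_3$ with three equal signs into $\ell_1\vee\ell_2\vee\neg\ell$ and $\ell\vee\ell_3$. Here $\ell$ is a literal of that sign over a new full symbol.
2. Replace each symbol by at least three copies with the same dependency set, using a different copy for each occurrence. Tie the copies together by a cycle of implications, as in [14].
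3. In each constraint outside these cycles, replace each literal $\ell$ by a literal $\ell'$ of the same sign over a new full symbol, and add $\neg\ell'\vee\ell$.

The added implications apply at all strings. A solution of the new system yields one of the old. If the old system can be satisfied outside $M$, so can the new.

Give each constraint $K$ two *ports* $K^+$ and $K^-$, holding the symbols that occur positively and negatively in it. Link ports that hold a common symbol, and call the connected components *groups*. A group is an empty port, or the ports of one copy from step 2, or a port rewritten in step 3 together with the at most two ports added for it. Consequently:

- A group has at most three ports, all of different constraints, and all its symbols have the same dependency set.
- Two constraints meet at most one common group and share at most one symbol.

*The diagram.* The constraints are nodes and the symbols are colours. The list of $K$ contains its symbols. Two constraints are neighbours if some symbol occurs in them with opposite signs.

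For each bit $i$ there are two data scenes $(i,0)$ and $(i,1)$. In both, each group whose symbols depend on $i$ is a single object. Every other port, including every empty one, is an object of its own and is called *loose at $i$*. The node $K$ sits on both its ports. The exception is when its cube has $Q_i=\{c\}$: then it sits only on $K^+$ in $(i,c)$ and only on $K^-$ in $(i,1-c)$.

A vertex of $K$ *reads $c$ at $i$* if it picks $K^+$ in $(i,c)$ and $K^-$ in $(i,1-c)$. If it reads neither value, it picks the same port twice, and we say that it *doubles* this port at $i$. The vertices that never double correspond to the strings $b\in Q$, and we write them as $(K,b)$.

For each $i$ and each port of $K$ that is loose at $i$, add a new colour to the list of $K$. Also add two nodes $g_0,g_1$ that have only this colour and only the neighbour $K$. Let $g_c$ sit on that port in scene $(i,c)$, and on a new object of its own in every other data scene. The new colour is then available exactly to the vertices of $K$ that double this port at $i$.

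For each set $I$ of one node or two non-neighbours, take a control scene with $I$ on one object and every other node on an object of its own. Apply Lemma 6. No object of a positive example has more than three attributes. The same holds for $N$, since each colour is in at most three lists.

*Show: (E1).* Let $\varphi$ be positive in $K$ and negative in $K'$. For $i\notin D_\varphi$, these nodes share no object in the two scenes of $i$. For $i\in D_\varphi$, they can share only the object containing $K^+$ and $K'^-$. The vertex $(K,b)$ picks it in scene $(i,b_i)$, and $(K',b')$ picks it in scene $(i,1-b'_i)$. So the two vertices are joined exactly if $b$ and $b'$ agree on $D_\varphi$.

Take a list colouring. Put $\varphi(b)=1$ if and only if some $(K,b')$ has colour $\varphi$, where $\varphi$ is positive in $K$ and $b'$ agrees with $b$ on $D_\varphi$. Every $(K,b)$ is coloured by one of its symbols. By the preceding paragraph, the corresponding literal is true at $b$.

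*Show: (E2).* Let $S_b$ consist of the vertices $(K,b)$. For $b\notin M$, colour $(K,b)$ by the symbol of a true literal. These vertices do not conflict with each other.

For a vertex that doubles, take the *first* $i$ at which it does. If the doubled port is loose at $i$, use its new colour, which causes no conflict. Otherwise use any symbol held by that port.

Suppose vertices of two neighbouring constraints both receive $\varphi$, and at least one of them doubles. Let $i$ be the first bit at which either doubles. A vertex doubling there must double its port holding $\varphi$, and $i\in D_\varphi$. So it picks the common object in both scenes of $i$. The other vertex either does the same, or reads a value at $i$ and picks the common object once. Hence the two vertices agree in some data scene and are not joined. q.e.d.

## 3 Conclusion

We have shown that the agreement between the logical and the graph matching approach found in [10] for two objects ends with three. The freedom to state only some inequalities raises attribute-only consistency from NP to coNEXPTIME-complete. For scenes of bounded size, the complexity is governed by the arity and by the surplus of objects in the negative examples. We have determined exactly when short consistent clauses are guaranteed, and in those cases they can be found in polynomial time. A bound on the descriptors per object gives neither a short MSG nor a short consistent clause.

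One case remains open. For $r=1$, $d=3$ and $s=2$ we know only that the problem is PSPACE-hard and in coNEXPTIME. Lemma 1 fails here: the Hamming balls of radius one around $000$, $111$, $122$, $212$ and $221$ cover $\{0,1,2\}^3$ and give a five-colouring without a leading coordinate. The complexity for a fixed vocabulary of attributes and unboundedly many objects is also left to further research.
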